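# Realized Causal Effects in Factor Models: Sharp Identification and Optimal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models identify the systematic part of a unit-time treatment effect but leave its idiosyncratic part undetermined. We establish how much a single, permanent policy change reveals about their sum, the realized effect, when the treated and untreated idiosyncratic errors are jointly stationary. The identified set for the joint distribution of the two errors consists of all couplings given the unit's untreated past and treated future. Later treated outcomes are therefore informative about the counterfactual, and this information does not fade with time since adoption. We characterize the minimax mean squared error and the shortest valid prediction sets for the realized effect. Both are attained with estimated factors and without a parametric model for the errors. When errors are persistent, the gain over counterfactual imputation can be arbitrarily large.

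## 1. Introduction

Synthetic control (Abadie, Diamond, and Hainmueller, 2010) and interactive fixed-effect methods (Gobillon and Magnac, 2016; Xu, 2017) evaluate a policy by subtracting an imputed untreated outcome from the observed one. However large the panel, the imputation misses the unit's own idiosyncratic error. Prediction intervals allow for this error (Cattaneo, Feng, and Titiunik, 2021; Chernozhukov, Wüthrich, and Zhu, 2021; Liu and Xu, 2026). Gonçalves and Ng (2024) reduce it by forecasting, but the gain from serial correlation dies out as the horizon lengthens.

Bai and Wang (2026) respond by changing the target. They give a factor structure to both potential outcomes and consistently estimate the difference between the two common components, which they call the systematic effect. They argue that it can be close to the realized effect, because the treated and untreated errors may nearly cancel. Since the two errors are never observed together, three questions remain. Can the data show how far the systematic effect is from the realized one? Is it a better estimate of the realized effect than imputation? Is there an estimate better than both?

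This paper answers these questions under one additional identifying assumption: the pair of idiosyncratic errors is stationary. Around the adoption date, each treated unit displays an untreated error together with the treated errors that follow it. By stationarity, the same joint law links the missing untreated error at any later date to the treated errors that follow that date. A relationship learned at adoption can thus be used to *backcast* the counterfactual at every horizon.

There are three main results. First, we find the sharp identified set for the joint distribution of the two potential outcomes, along with the only testable implication of joint stationarity (Proposition 3.1). One policy change identifies exactly what a randomized experiment would identify if its covariates were the unit's entire untreated past and treated future.

Second, we characterize the best attainable precision for a given unit and date. This yields a necessary and sufficient condition for point identification of the realized effect (Proposition 4.1). For Gaussian errors, the minimax risk is the value of an explicit convex program (Proposition 4.2).

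Third, we show that the precision bounds are attainable (Proposition 5.1). With unknown factors and an unknown error distribution, one estimator reaches the minimax risk, including its constant. One prediction set is uniformly valid and reaches the shortest possible length.

The gains are substantial. Suppose the observed errors follow a Gaussian autoregression with coefficient 0.9 and unit variance. At long horizons, the worst-case mean squared error is 1 for imputation, 0.42 for the systematic effect, and 0.19 for the optimal backcast. In this family, the systematic effect beats imputation in the worst case exactly when the squared coefficient exceeds $3/5$.

Attaining the bounds requires many treated units. We also give valid intervals for a fixed number of treated units, but claim no improvement when there is only one.

Section 2 describes the model and related work. Section 3 treats identification, and Section 4 derives the precision bounds. Section 5 covers estimation and inference. Section 6 solves the autoregressive case, and Section 7 concludes. Regularity conditions and proofs are in the Appendix.

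## 2. Modeling the Idiosyncratic Effect

We use the design of Bai and Wang (2026). Units $i\le n_0$ are treated at dates $T_0<t\le T$, and $n_1$ other units are never treated. Write $T_1=T-T_0$. The potential outcomes are

$$
Y_{it}(d)=m_{it}(d)+\varepsilon_{it}(d),\qquad m_{it}(d)=\lambda_i(d)'f_t(d),\qquad d=0,1. \tag{2.1}
$$

Factors and loadings are nonrandom, and the policy may change both. We omit covariates. The systematic effect is $\tau_{it}^*=m_{it}(1)-m_{it}(0)$, and the realized effect is $\tau_{it}=Y_{it}(1)-Y_{it}(0)$.

For treated units, measure time from adoption and put $u_{is}=\varepsilon_{i,T_0+s}(0)$ and $v_{is}=\varepsilon_{i,T_0+s}(1)$. At date $t=T_0+h$, with $h\ge1$,

$$
\tau_{it}=\tau_{it}^*+v_{ih}-u_{ih}=Y_{it}-m_{it}(0)-u_{ih}. \tag{2.2}
$$

**Assumption 2.1 (Joint stationarity).** The processes $(u_{is},v_{is})_{s\in\mathbb Z}$, $i\le n_0$, are independent draws from a strictly stationary law $Q$ with zero means and finite variances. They are independent of the control units' errors.

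Stationarity holds whenever $u_{is}$ and $v_{is}$ are time-invariant functions of the history of a stationary shock vector, of any dimension. The policy then changes the response to idiosyncratic shocks but not the shocks themselves. This is how the benchmark model of Bai and Wang treats common shocks.

The two errors may be equal, independent, or negatively related, and may have different distributions and dynamics. Ergodicity is not required, so variance and persistence may vary randomly across units. The outcomes need not be stationary. The assumption does exclude adoption timed by the errors, and treated errors that depend on the time since adoption.

Dropping the unit index, the observed error path is $Z=(Z_s)_{s\in\mathbb Z}$, where

$$
Z_s=u_s\quad(s\le0),\qquad Z_s=v_s\quad(s\ge1).
$$

Its law $P$ is identified in a large panel with many treated units, because the common components can be estimated. Let $\mathcal J(P)$ be the set of stationary laws $Q$ under which $Z$ has law $P$. All members of $\mathcal J(P)$ generate the same distribution of the data.

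**Remark 1.** Some restriction across treatment states is needed. If only $u$ were required to be stationary, we could redraw $(u_s)_{s\ge1}$ given its past, independently of the treated errors, without changing the data. Forecasting from the untreated past would then be unimprovable. Assumption 2.1 can be refuted by the data, but it cannot be verified.

**Remark 2.** If adjustment to the policy takes $K$ periods, delete those dates. The pair $(u_s,v_{s+K})$ is again stationary, so the results on predicting $u_h$ apply to the shortened path.

### 2.1. Relationship with Counterfactual Imputation

By (2.2), estimating $\tau_{it}$ amounts to predicting $u_h$ from $Z$. Imputation predicts zero. The serial correction of Gonçalves and Ng (2024) uses $u_{\le0}=(u_s)_{s\le0}$. Using the systematic effect amounts to predicting $v_h$. Bodik (2026) also uses the contemporaneous treated outcome, given a specified correlation between the potential outcomes. We optimize over all functions of $Z$, and let the data restrict the dependence between $u$ and $v$.

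### 2.2. Relationship with Bounds on the Distribution of Effects

Heckman, Smith, and Clements (1997) and Fan and Park (2010) bound the distribution of effects using marginal distributions and covariates. The closest work is Callaway (2021), who tightens these bounds by conditioning on the previous untreated outcome. His copula stability assumption restricts only untreated outcomes. Ours restricts the pair, in the spirit of time homogeneity (Chernozhukov, Fernández-Val, Hahn, and Newey, 2013). In return, the treated future enters the conditioning set, and the bounds hold and are sharp at every horizon.

Carneiro, Hansen, and Heckman (2003) obtain point identification by assuming that the errors are independent given latent factors. Imbens, Kallus, and Mao (2021) use later outcomes as proxies for confounders when estimating average effects. We assume neither independence of the two errors nor the existence of a bridge function.

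### 2.3. Relationship with Extension Problems and Robust Filtering

The data reveal $E(u_0v_k)$ only for $k\ge1$. Completing this sequence is a weighted version of the problem of Nehari (1957), and Proposition 3.1 is a distributional counterpart of the one-step extension of Adamjan, Arov, and Krein (1968). Its proof glues overlapping marginals, as in Vorob'ev (1962). Least favorable spectra are a standard device in robust filtering (Kassam and Poor, 1985). These tools are classical. To our knowledge, the resulting identified set, precision bounds, and procedures are new.

## 3. Identification of the Joint Distribution

Let $W_s=(\ldots,u_{s-2},u_{s-1}\mid v_{s+1},v_{s+2},\ldots)$ collect the untreated past and treated future of date $s$. For a path $z$, define

$$
\pi_0z=(\ldots,z_{-2},z_{-1}\mid z_1,z_2,\ldots),\qquad
\pi_1z=(\ldots,z_{-1},z_0\mid z_2,z_3,\ldots).
$$

Thus $\pi_0$ deletes the last untreated observation, and $\pi_1$ deletes the first treated one. Let $G_d(\cdot\mid w)$ be the conditional distribution of $Z_d$ given $\pi_dZ=w$ under $P$.

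**Proposition 3.1.** *Let $P$ be any probability law on $\mathbb R^{\mathbb Z}$.*

*(a) The set $\mathcal J(P)$ is nonempty if and only if $\pi_0Z$ and $\pi_1Z$ have the same law, say $\mu$.*

*Suppose this condition holds, and fix any date $s$.*

*(b) As $Q$ ranges over $\mathcal J(P)$, the laws of $(W_s,u_s,v_s)$ are exactly those for which*

$$
W_s\sim\mu,\qquad u_s\mid W_s\sim G_0(\cdot\mid W_s),\qquad v_s\mid W_s\sim G_1(\cdot\mid W_s). \tag{3.1}
$$

*(c) There is a $Q^\circ\in\mathcal J(P)$ under which the law of $u_s$, given $u_{<s}$ and the entire process $v$, is $G_0(\cdot\mid W_s)$.*

To see why (3.1) is necessary, compare adoption just before and just after date $s$. The first would reveal $(W_s,v_s)$ and the second $(W_s,u_s)$. Stationarity identifies both laws. The converse says that the restrictions coming from all other dates add nothing: every conditional coupling extends to a stationary process that reproduces the data.

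Part (a) gives a specification check. It implies, for example, that $E(Z_{-1}Z_1)=E(Z_0Z_2)$. This fails if the observed error simply continues from $u_0$ as an autoregression with a new, nonzero coefficient.

Part (b) reduces sharp bounds on any feature of the distribution of $\tau_{it}$, such as the probability of harm, to a coupling problem given $W_s$. Of particular interest is

$$
V(Q)=E_Q(\tau_{it}-\tau_{it}^*)^2=E_Q(v_0-u_0)^2,
$$

the mean squared distance between the realized and systematic effects.

**Proposition 3.2.** *Under Assumption 2.1, the identified set for $V$ is $[\underline V,\overline V]$, where*

$$
\begin{aligned}
\underline V&=\int\!\!\int_0^1\{G_1^{-1}(x\mid w)-G_0^{-1}(x\mid w)\}^2\,dx\,\mu(dw),\\
\overline V&=\int\!\!\int_0^1\{G_1^{-1}(x\mid w)-G_0^{-1}(1-x\mid w)\}^2\,dx\,\mu(dw).
\end{aligned}
$$

A small $\overline V$ certifies that the systematic effect is close to the realized one. A positive $\underline V$ refutes the hypothesis that the two coincide.

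## 4. Extension to the Effect on a Given Unit

In this section, $P$ and the common components are treated as known. The minimax mean squared error for $\tau_{i,T_0+h}$ is

$$
R_h=\inf_\psi\ \sup_{Q\in\mathcal J(P)}E_Q\{u_h-\psi(Z)\}^2, \tag{4.1}
$$

where $\psi$ ranges over all measurable functions.

A possibly randomized prediction set for $u_h$ is described by a *rule* $\varphi(z,x)\in[0,1]$, the probability of including $x$ when $Z=z$. Its expected length is $\ell(\varphi)=E_P\int\varphi(Z,x)\,dx$. For $\alpha\in(0,1)$, the shortest valid length is

$$
L_h(\alpha)=\inf\Big\{\ell(\varphi):\ E_Q\,\varphi(Z,u_h)\ge1-\alpha\ \text{ for all }Q\in\mathcal J(P)\Big\}. \tag{4.2}
$$

Both bounds are specific to $P$. The worst case is taken only over models that no amount of data could distinguish.

### 4.1. General Errors

Let $\omega^2=E\operatorname{Var}(u_0\mid W_0)$.

**Proposition 4.1.** *Under Assumption 2.1, the following hold for every $h\ge1$.*

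*(a) $R_h=\max_{Q\in\mathcal J(P)}E_Q\operatorname{Var}_Q(u_h\mid Z)$, and*

$$
\omega^2=R_1\le R_h\le E\operatorname{Var}(u_0\mid u_{\le-h},v_{\ge1})\le E\operatorname{Var}(u_0\mid v_{\ge1}). \tag{4.3}
$$

*(b) The realized effect is point identified, in the sense that one function of $Z$ equals $u_h$ almost surely under every $Q\in\mathcal J(P)$, if and only if $\omega=0$.*

*(c) The data are compatible with $u=v$ if and only if $Z$ is stationary. In that case, $\overline V\le4\omega^2\le4R_h$, and $\overline V=4\omega^2$ if $P$ is also Gaussian.*

The best forecast from the untreated past has risk $E\operatorname{Var}(u_0\mid u_{\le-h})$, which for mixing errors rises to $\operatorname{Var}(u_0)$. The first upper bound in (4.3) is never larger than this risk, and the last does not depend on the horizon.

Part (c) gives a precise form to the argument of Bai and Wang. When the errors show no break at adoption, the systematic effect is within a factor of four of minimax, whatever the unobserved dependence. Section 6 shows that imputation has no such guarantee.

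The condition in (b) can hold. Let $u_s=\rho u_{s-1}+\eta_s$, where $0<\rho<1$ and the $\eta_s$ are independent random signs, and let $v_s=2u_s$. Then $v_1/2-\rho^2u_{-1}=\rho\eta_0+\eta_1$ reveals $\eta_0$, so $\omega=0$. The realized effect has a nondegenerate idiosyncratic part, yet is identified without prior knowledge that $v=2u$.

### 4.2. Linear Predictors and Gaussian Errors

Suppose the autocovariances $\gamma_0$ of $u$ and $\gamma_1$ of $v$ are absolutely summable. Define

$$
S_d(\theta)=\sum_k\gamma_d(k)e^{\mathrm ik\theta},\qquad \kappa=\sqrt{S_0S_1},\qquad c_k=E(u_0v_k)\quad(k\ge1).
$$

Integrals without a differential are averages over $\theta\in[-\pi,\pi]$. For finitely supported real sequences $(\beta_s)_{s\in\mathbb Z}$ and $(b_k)_{k\ge1}$, put

$$
a_\beta(\theta)=\sum_{s\ge1}\beta_se^{\mathrm i(s-h)\theta},\qquad b(\theta)=\sum_{k\ge1}b_ke^{\mathrm ik\theta},
$$

and

$$
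U_h(\beta,b)=\gamma_0(0)+E(\beta'Z)^2-2\sum_{s\le0}\beta_s\gamma_0(h-s)-2\sum_{k\ge1}b_kc_k+2\int|a_\beta-b|\,\kappa. \tag{4.4}
$$

This function is convex and involves only identified moments. Let $R_h^L=\inf_{\beta,b}U_h(\beta,b)$.

**Proposition 4.2.** *(a) For every $Q\in\mathcal J(P)$, $E_Q(u_h-\beta'Z)^2\le U_h(\beta,b)$. Hence $R_h\le R_h^L$. If $P$ is Gaussian, then $R_h=R_h^L$.*

*(b) Suppose that $S_0,S_1>0$. Suppose also that correlations between linear combinations of $u_{\le0}$ and of $v_{\ge1}$ are bounded in absolute value by some $\varrho<1$. Then, as $h\to\infty$, $R_h^L$ converges to*

$$
R_\infty=\inf_b\Big\{E\Big(u_0-\sum_{k\ge1}b_kv_k\Big)^2-\int\big(|b|\sqrt{S_1}-\sqrt{S_0}\big)_+^2\Big\}. \tag{4.5}
$$

The first term in (4.5) is the error from regressing the last untreated error on the subsequent treated errors. The second is a guaranteed further gain from capping the modulus of this filter at $\sqrt{S_0/S_1}$. No joint spectrum can justify a larger modulus. The capped filter is generally two-sided, so it also uses current and earlier treated errors.

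## 5. Estimation and Inference

Fix a treated unit $i$ and a horizon $h$, and let $t=T_0+h$. Appendix A.2 gives principal-components estimators $\widehat m_{jt}(d)$ and states Assumption A.1, which imposes strong factors, fourth moments, and weak serial dependence. Let $\widehat Z_j$ be the residual path of treated unit $j$.

### 5.1. Large $n_0$, General Errors

Let $N=\min(n_0,n_1,T_0,T_1)$ and $J=\lceil\log N\rceil$. For $j\ne i$, compute $\widehat Z_j$ from the panel with unit $i$ deleted. Write $\widehat E$ for the average over these $n_0-1$ paths.

Appendix A.1 fixes two dense lists of Lipschitz functions: predictors $\psi_1,\psi_2,\ldots$ and rules $\varphi_1,\varphi_2,\ldots$. The procedure has three steps.

a) Let $\widehat{\mathcal J}$ be the set of stationary laws $Q$ such that $E_Qu_0^2\le\widehat EZ_0^2+1$ and $|E_Q\psi_l(Z)-\widehat E\psi_l(Z)|\le1/J$ for all $l\le J$.

b) Let $\widehat\psi$ minimize $\sup_{Q\in\widehat{\mathcal J}}E_Q\{\psi_l(Z)^2-2u_h\psi_l(Z)\}$ over $l\le J$.

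c) Among the $\varphi_l$, $l\le J$, with $\inf_{Q\in\widehat{\mathcal J}}E_Q\varphi_l(Z,u_h)\ge1-\alpha$, let $\widehat\varphi$ minimize $\widehat\ell(\varphi_l)=\widehat E\int\varphi_l(Z,x)\,dx$.

If $\widehat{\mathcal J}$ is empty, set $\widehat\psi=0$. If it is empty or no rule qualifies, use the default rule $\min\{1,(J+1-|x|)_+\}$. With $\xi$ an independent uniform variable on $[0,1]$, report

$$
\widehat\tau_{it}=Y_{it}-\widehat m_{it}(0)-\widehat\psi(\widehat Z_i),\qquad
\widehat{\mathcal C}_{it}=\{Y_{it}-\widehat m_{it}(0)-x:\ \widehat\varphi(\widehat Z_i,x)>\xi\}.
$$

**Proposition 5.1.** *Suppose Assumptions 2.1 and A.1 hold, and let $N\to\infty$.*

*(a) In every sample, any estimator of $\tau_{it}$ has worst-case mean squared error over $\mathcal J(P)$ at least $R_h$. If the worst-case coverage of a sequence of prediction sets over $\mathcal J(P)$ has limit inferior at least $1-\alpha$, then their expected length has limit inferior at least $L_h(\alpha)$. Both statements hold even if $P$, the factors, and the loadings are known.*

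*(b) For every $P$,*

$$
\sup_{Q\in\mathcal J(P)}E_Q(\widehat\tau_{it}-\tau_{it})^2\to R_h .
$$

*(c) $\Pr(\tau_{it}\in\widehat{\mathcal C}_{it})\ge1-\alpha-o(1)$, uniformly over all models satisfying the assumptions with given constants. For every $P$, the expected length of $\widehat{\mathcal C}_{it}$ converges to $L_h(\alpha)$.*

No restriction is placed on the relative growth of the four sample sizes. Together with Proposition 4.1, the result shows that the realized effect can be estimated consistently in mean square, uniformly over $\mathcal J(P)$, exactly when $\omega=0$.

This construction establishes attainability and is not meant for routine computation. The next two procedures are simple to implement.

### 5.2. Large $n_0$, a Convex Program

Form $\widehat U_h$ from (4.4) by using $\widehat E(\beta'Z)^2$ and

$$
\widehat\gamma_0(k)=\widehat EZ_0Z_{-|k|},\qquad \widehat\gamma_1(k)=\widehat EZ_1Z_{1+|k|},\qquad \widehat c_k=\widehat EZ_0Z_k,
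$$

$$
\widehat S_d(\theta)=\Big(\sum_{|k|\le J}\widehat\gamma_d(k)e^{\mathrm ik\theta}\Big)_+ .
$$

Let $(\widehat\beta,\widehat b)$ minimize $\widehat U_h$ over sequences supported on $|s|\le J$ and $1\le k\le J$, subject to $\|\beta\|_1+\|b\|_1\le J^{1/4}$. Put $\widehat\tau_{it}^L=Y_{it}-\widehat m_{it}(0)-\widehat\beta'\widehat Z_i$.

**Proposition 5.2.** *Under the conditions of Proposition 5.1,*

$$
\limsup_{N\to\infty}\ \sup_{Q\in\mathcal J(P)}E_Q(\widehat\tau^L_{it}-\tau_{it})^2\le R_h^L .
$$

*If $P$ is Gaussian, $\widehat\tau_{it}^L$ is asymptotically minimax among all estimators.*

### 5.3. Small $n_0$

Now let $n_0$ be fixed, and suppose $f_t(1)=f_t(0)$, so that the controls supply the factors. Define $B_s=(u_{\le s-h}\mid v_{>s})$, indexed relative to $s$. Both $B_0$ and $B_h$ are parts of the observed path.

Choose a continuous function $g$ of finitely many coordinates, such as the backcast in Section 6. Using residuals in place of errors, set

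$$
\widetilde\tau_{it}=Y_{it}-\widehat m_{it}(0)-g(\widehat B_{ih}),\qquad
\widehat e_j=\widehat Z_{j0}-g(\widehat B_{j0})\quad(j\le n_0,\ j\ne i).
$$

The other treated units' errors at adoption calibrate the error for unit $i$ at horizon $h$, by the rank argument of conformal prediction (Vovk, Gammerman, and Shafer, 2005).

**Proposition 5.3.** *Suppose Assumptions 2.1 and A.1 hold, $n_1,T_0,T_1\to\infty$, and $u_0-g(B_0)$ has a continuous distribution.*

*(a) Let $n_0\ge1/\alpha$ and $k=\lceil(1-\alpha)n_0\rceil$. The interval centered at $\widetilde\tau_{it}$ whose half-length is the $k$th smallest $|\widehat e_j|$ covers $\tau_{it}$ with probability tending to $k/n_0\ge1-\alpha$.*

*(b) If $P$ is Gaussian, $g$ is linear, and $n_0\ge2$, then*

$$
(\widetilde\tau_{it}-\tau_{it})\Big/\Big\{\frac1{n_0-1}\sum_{j\ne i}\widehat e_j^{\,2}\Big\}^{1/2}\Rightarrow t_{n_0-1}.
$$

A poor choice of $g$ lengthens these intervals but does not affect their coverage.

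## 6. An Autoregressive Illustration

Suppose $Z$ is a stationary Gaussian first-order autoregression with variance $\sigma^2$ and coefficient $\rho\in[0,1)$. This law arises if the policy leaves an autoregressive error unchanged, but the researcher cannot know that it does. Define

$$
p=\frac{\rho^h(1-\rho^2)}{1-\rho^{2h+2}},\qquad q=\frac{\rho(1-\rho^{2h})}{1-\rho^{2h+2}} .
$$

**Proposition 6.1.** *For every $h\ge1$, the backcast $pZ_0+qZ_{h+1}$ is minimax, and*

$$
R_h=\sigma^2\frac{(1-\rho^2)(1-\rho^{2h})}{1-\rho^{2h+2}},\qquad L_h(\alpha)=2\Phi^{-1}(1-\alpha/2)\sqrt{R_h},
$$

*where $\Phi$ is the standard normal distribution function. The identified set for $V$ is $\big[0,\,4\sigma^2(1-\rho^2)/(1+\rho^2)\big]$.*

The best forecast from the untreated past has risk $\sigma^2(1-\rho^{2h})$. The backcast has risk at most $\sigma^2(1-\rho^2)$. At every horizon, the counterfactual can therefore be recovered at least as accurately as a one-step-ahead forecast.

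**Table 1.** Worst-case mean squared error as $h\to\infty$, divided by $\sigma^2$. Entries are computed from the formulas above.

| | $\rho=0.5$ | $\rho=0.8$ | $\rho=0.9$ | $\rho=0.95$ |
|---|---|---|---|---|
| Imputation, with or without a forecast correction | 1 | 1 | 1 | 1 |
| Systematic effect | 2.400 | 0.878 | 0.420 | 0.205 |
| Minimax backcast | 0.750 | 0.360 | 0.190 | 0.098 |

The systematic effect has lower worst-case risk than imputation if and only if $\rho^2>3/5$. At long horizons, the optimal interval is $\sqrt{1-\rho^2}$ times as long as the shortest valid interval based on untreated data. At $\rho=0.9$, it is 56 percent shorter.

## 7. Conclusion

Modeling both potential outcomes is informative about more than the systematic effect. If the policy changes the response to idiosyncratic shocks in a time-invariant way, the path around adoption reveals part of the dependence between the treated and untreated errors. We have determined which part, what precision it permits for a given unit and date, and how to attain that precision with estimated factors. The rate of convergence to the bounds, and optimal procedures with few treated units, remain open.

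## Appendix A. Assumptions and Preliminary Results

### A.1. Notation used in the proofs

The constant $C$ depends only on $h$, the numbers of factors, and the constant $M$ below. For matrices, $\|\cdot\|$ is the spectral norm and $A^+$ is the Moore–Penrose inverse. We use two published results.

**Minimax theorem** (Fan, 1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function $F(x,y)$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.

**Wedin's inequality** (Wedin, 1973). If $A$ and $B$ have the same size and rank, then $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$.

Call a predictor or rule *regular* if it is bounded, continuous, and depends on finitely many coordinates. A regular rule must also vanish for $x$ outside some bounded interval.

The lists in Section 5.1 are built as follows. For each $k$, take all functions of $(z_{-k},\ldots,z_k)$ obtained by multilinear interpolation of finitely supported rational values on a dyadic grid. These are the $\psi_l$. The $\varphi_l$ are constructed in the same way, with the extra argument $x$ and values in $[0,1]$.

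Insert zero functions into the enumerations so that the $l$th entries involve only $|s|\le l$, are bounded by $l$, and are $l$-Lipschitz in the sum norm. Arrange also that $\varphi_l(z,x)=0$ for $|x|>l$.

### A.2. Assumptions and first-stage estimators

**Assumption A.1.** The numbers of factors are fixed and known, and the following hold for some $M<\infty$.

1. All factors and loadings have norm at most $M$. The smallest eigenvalue of each of the following matrices is at least $1/M$:
$$
\frac1{n_1}\sum_{j>n_0}\lambda_j(0)\lambda_j(0)',\quad
\frac1{T_0}\sum_{t\le T_0}f_t(0)f_t(0)',\quad
\frac1{T_1}\sum_{t>T_0}f_t(1)f_t(1)',\quad
\frac1{n_0}\sum_{j\le n_0}\lambda_j(1)\lambda_j(1)'.
$$
2. Errors are independent across units. Each error series is covariance stationary, with mean zero, fourth moments at most $M$, and autocovariances satisfying $\sum_k(1+|k|)|\gamma(k)|\le M$.

In Section 5.3, the condition on the fourth matrix is dropped and $N=\min(n_1,T_0,T_1)$. Condition 2 restricts $u$ and $v$ only separately, so it holds for all members of $\mathcal J(P)$ if it holds for one.

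To estimate $m_{jt}(d)$ for a treated unit $j$, choose a reference block of the panel:

- for $d=0$, the controls before adoption;
- for $d=1$ and $t>T_0$, the treated units after adoption, or in Section 5.3 the controls after adoption.

Let $\widehat H$ be the best rank-$r$ approximation of this block, where $r$ is its number of factors. Let $y$ hold unit $j$'s outcomes at the block's dates, and let $x$ hold the date-$t$ outcomes of the block's units. Define $\widehat m_{jt}(d)$ as $y'\widehat H^+x$, truncated to $[-\log N,\log N]$.

Inside the block, $y'\widehat H^+x$ is the principal-components fit of Bai (2003). Outside it, it is a principal-components regression, in the spirit of Amjad, Shah, and Shen (2018).

### A.3. Lemmas

**Lemma 1 (First stage).** *For large $N$, each of these estimators satisfies $E\{\widehat m_{jt}(d)-m_{jt}(d)\}^2\le CN^{-1/5}$. The bound also holds after deleting one treated unit.*

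*Proof.* Write the $k\times l$ reference block as $H+\mathcal E$, with $H=\Lambda F'$. Its $r$th signal singular value satisfies $\sigma_r(H)\ge\sqrt{kl}/(2M)$ for large $N$, even after deleting one unit.

Independence of the rows and condition 2 give $\|E\mathcal E'\mathcal E\|\le Mk$ and $E\|\mathcal E'\mathcal E-E\mathcal E'\mathcal E\|_F^2\le Mkl^2$. Hence $\delta=\|\mathcal E\|/\sqrt{kl}$ satisfies

$$
E\delta^2\le C(l^{-1}+k^{-1/2})\le CN^{-1/2}.
$$

The event $\delta>1/(4M)$ has probability at most $CN^{-1/2}$. Outside it, Weyl's inequality shows that $\widehat H$ has rank $r$, that $\|\widehat H^+\|\le4M/\sqrt{kl}$, and that $\|\widehat H-H\|\le2\|\mathcal E\|$. Wedin's inequality then gives

$$
|y'(\widehat H^+-H^+)x|\le C\delta\,\frac{\|y\|}{\sqrt l}\,\frac{\|x\|}{\sqrt k}.
$$

By Hölder's inequality with exponents $(2,4,4)$, the right side has mean at most $CN^{-1/4}$.

Next write $y=F\lambda+e$ and $x=\Lambda f+e^*$, where $\lambda'f=m_{jt}(d)$. Then

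$$
y'H^+x=(\lambda+F^+e)'(f+\Lambda^+e^*),
$$

with $E\|F^+e\|^2\le C/l$ and $E\|\Lambda^+e^*\|^2\le C/k$. Combining the bounds gives $E\min\{1,|y'\widehat H^+x-\lambda'f|\}\le CN^{-1/4}$.

For large $N$, truncation cannot increase the error and bounds it by $2\log N$. The mean squared error is thus at most $C(\log N)^2N^{-1/4}\le CN^{-1/5}$. ∎

Let $\mathcal J_J\supset\mathcal J(P)$ be the set of stationary laws with $E_Qu_0^2\le E_PZ_0^2+2$ and $|E_Q\psi_l(Z)-E_P\psi_l(Z)|\le2/J$ for all $l\le J$.

**Lemma 2 (Compactness).** *The set $\mathcal J(P)$ is convex and weakly compact. Let $F(Q)$ be either $E_Q\{\psi(Z)^2-2u_h\psi(Z)\}$ or $-E_Q\varphi(Z,u_h)$, with $\psi$ and $\varphi$ regular. Then $F$ is affine and continuous on $\mathcal J(P)$, and $\sup_{\mathcal J_J}F\to\max_{\mathcal J(P)}F$ as $J\to\infty$.*

*Proof.* Convexity and affinity are immediate. Take any $Q_J\in\mathcal J_J$. In each finite dimension, the $\psi_l$ are uniformly dense in the compactly supported continuous functions. The finite-dimensional laws of $Z$ under $Q_J$ therefore converge vaguely to those under $P$, and hence weakly.

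In particular, the laws of $u_0=Z_0$ and $v_1=Z_1$ are tight. By stationarity, so are the laws of every coordinate. Thus $(Q_J)$ is tight, and each of its limit points belongs to $\mathcal J(P)$.

The second-moment bound makes $u_h\psi(Z)$ uniformly integrable, so $F$ converges along every weakly convergent subsequence to its value at the limit. Taking $Q_J\in\mathcal J(P)$ proves compactness and continuity. Taking approximate maximizers over $\mathcal J_J$ proves the last claim. ∎

**Lemma 3 (Approximation).** *Let $\epsilon>0$.*

*(a) $R_h=\max_{Q\in\mathcal J(P)}E_Q\operatorname{Var}_Q(u_h\mid Z)$, and some $\psi_l$ has worst-case risk below $R_h+\epsilon$.*

*(b) $L_h$ is continuous on $(0,1)$. Some $\varphi_l$ satisfies $\ell(\varphi_l)<L_h(\alpha)+\epsilon$ and $\min_{Q\in\mathcal J(P)}E_Q\varphi_l(Z,u_h)>1-\alpha$.*

*Proof.* (a) Regular predictors form a dense linear subspace of $L^2(P)$, and $E_Qu_h^2$ is constant on $\mathcal J(P)$. Lemma 2 and the minimax theorem give

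$$
\inf_{\psi\text{ regular}}\max_QE_Q\{u_h-\psi(Z)\}^2=\max_QE_Q\operatorname{Var}_Q(u_h\mid Z).
$$

The left side is at least $R_h$ and the right side is at most $R_h$, so both equal $R_h$. The listed predictors are also dense in $L^2(P)$, and the square root of the worst-case risk is 1-Lipschitz in that norm. This proves (a).

(b) The function $L_h$ is finite by Chebyshev's inequality, and convex because rules can be averaged. It is therefore continuous. Hence there are $\alpha'<\alpha$ and a rule $\varphi$ with coverage at least $1-\alpha'$ on $\mathcal J(P)$ and length below $L_h(\alpha)+\epsilon$.

Let $\mathcal R$ be the convex set of regular rules with length below $L_h(\alpha)+\epsilon$. For each $Q$, regular rules approximate $\varphi$ in $L^1$ of the measure $P\otimes\mathrm{Leb}+\mathrm{law}_Q(Z,u_h)$. Thus the supremum of coverage over $\mathcal R$ is at least $1-\alpha'$ for each $Q$. By Lemma 2 and the minimax theorem, a single member of $\mathcal R$ has minimum coverage above $1-\alpha$.

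Listed rules approximate this member uniformly on compact sets, with a common bounded support in $x$. Their lengths converge by dominated convergence. Their coverages converge uniformly on $\mathcal J(P)$ by tightness. ∎

## Appendix B. Proofs for Section 3

**Proof of Proposition 3.1.** Define $Z^{[s]}$ by $Z_k^{[s]}=u_{s+k}$ for $k\le0$ and $Z_k^{[s]}=v_{s+k}$ for $k\ge1$. Then

$$
(W_s,u_s)=\big(\pi_0Z^{[s]},Z_0^{[s]}\big),\qquad (W_s,v_s)=\big(\pi_1Z^{[s-1]},Z_1^{[s-1]}\big). \tag{B.1}
$$

Under any $Q\in\mathcal J(P)$, every $Z^{[s]}$ has law $P$. This proves necessity in (a) and (b).

Conversely, suppose $\pi_0Z$ and $\pi_1Z$ have the common law $\mu$. Let $(w,x_0,x_1)$ have any law satisfying (3.1). At least one exists, namely the conditionally independent one.

For each $d$, the map $z\mapsto(\pi_dz,z_d)$ is a bijection. We can therefore define paths $\zeta$ and $\zeta'$ by

$$
(\pi_1\zeta,\zeta_1)=(w,x_1),\qquad(\pi_0\zeta',\zeta_0')=(w,x_0).
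$$

Both have law $P$. Since $\mathbb R^{\mathbb Z}$ is Polish, Kolmogorov's theorem provides a stationary Markov chain $(\zeta^s)_{s\in\mathbb Z}$ whose consecutive pairs have the law of $(\zeta,\zeta')$. Set

$$
u_s=\zeta_0^s,\qquad v_s=\zeta_1^{s-1}.
$$

The process $(u,v)$ is stationary. The almost sure identity $\pi_0\zeta^s=\pi_1\zeta^{s-1}$ says that $\zeta_k^s=\zeta_{k+1}^{s-1}$ for every $k\ne0$. Iterating it gives

$$
\zeta_k^s=\zeta_0^{s+k}=u_{s+k}\quad(k\le0),\qquad \zeta_k^s=\zeta_1^{s+k-1}=v_{s+k}\quad(k\ge1).
$$

Thus $Z^{[s]}=\zeta^s$, and the law of $(u,v)$ lies in $\mathcal J(P)$. By (B.1), $(W_s,u_s,v_s)$ has the law of $(w,x_0,x_1)$. This proves (a) and (b).

For (c), take $x_0$ and $x_1$ independent given $w$. The variables $(u_{<s},v)$ generate the same $\sigma$-field as $(\zeta^k)_{k\le s-1}$. By the Markov property, the law of $u_s$ given this field equals its law given $\zeta^{s-1}$, that is, given $(W_s,v_s)$. This law is $G_0(\cdot\mid W_s)$. ∎

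**Proof of Proposition 3.2.** Given the conditional marginals, $E\{(v_0-u_0)^2\mid W_0\}$ is minimized by the increasing quantile coupling and maximized by the decreasing one. Both couplings are measurable in $w$, so both are attained by Proposition 3.1(b). Convexity of $\mathcal J(P)$ gives the intermediate values. ∎

## Appendix C. Proofs for Section 4

**Proof of Proposition 4.1.** (a) The first identity is Lemma 3(a). Since $Z$ is a function of $(u_{<h},v)$, Proposition 3.1(c) gives

$$
R_h\ge E_{Q^\circ}\operatorname{Var}(u_h\mid u_{<h},v)=\omega^2.
$$

Under every $Q\in\mathcal J(P)$, the vector $(u_h,u_{\le0},v_{>h})$ has the law of $(u_0,u_{\le-h},v_{\ge1})$, which is determined by $P$. Apply the regression function of $u_0$ on $(u_{\le-h},v_{\ge1})$ to $(u_{\le0},v_{>h})$. The risk of this predictor is $E\operatorname{Var}(u_0\mid u_{\le-h},v_{\ge1})$ under every $Q$, and equals $\omega^2$ when $h=1$. Dropping conditioning variables gives the last inequality in (4.3).

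(b) Point identification implies $R_h=0$, and hence $\omega=0$. Conversely, if $\omega=0$, there is a function $g$, determined by $P$, with $u_s=g(W_s)$ almost surely for all $s$ and all $Q\in\mathcal J(P)$. Since $W_s$ is a function of $(Z,u_1,\ldots,u_{s-1})$ for $s\ge1$, this recursion determines $u_h$ from $Z$.

(c) If $u=v$, then $Z$ is stationary. If $Z$ is stationary, setting $u=v=Z$ defines a member of $\mathcal J(P)$, and $G_0=G_1$. Under every $Q\in\mathcal J(P)$, both $u_0$ and $v_0$ then lie at $L^2$ distance $\omega$ from the same conditional mean given $W_0$. Hence $V(Q)\le4\omega^2$. If $P$ is Gaussian, $G_0$ is symmetric about its mean, and the decreasing coupling gives equality. ∎

**Proof of Proposition 4.2.** (a) Work in the real Hilbert space of square-integrable functions $\chi(\theta)=\sum_k\chi_ke^{\mathrm ik\theta}$ with real coefficients, with inner product $\langle a,\chi\rangle=\sum_ka_k\chi_k$. Define

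$$
\mathcal B=\{\chi:|\chi|\le\kappa\text{ a.e.}\},\qquad \mathcal B_P=\{\chi\in\mathcal B:\chi_k=c_k\text{ for }k\ge1\}.
$$

Both sets are bounded, closed, and convex, and hence weakly compact.

A spectral matrix is nonnegative definite, so every $Q\in\mathcal J(P)$ has a cross-spectrum $\chi\in\mathcal B_P$, with $\chi_k=E_Q(u_0v_k)$. Conversely, each $\chi\in\mathcal B_P$ is the cross-spectrum of a stationary Gaussian pair whose observed path has the same second moments as under $P$.

Let $A_h(\beta)$ denote the first three terms of (4.4). Under a cross-spectrum $\chi\in\mathcal B_P$, the risk of $\beta'Z$ is

$$
r(\beta,\chi)=A_h(\beta)-2\langle a_\beta,\chi\rangle .
$$

Since $\max_{\chi\in\mathcal B}\langle b-a_\beta,\chi\rangle=\int|a_\beta-b|\kappa$,

$$
U_h(\beta,b)=\max_{\chi\in\mathcal B}\Big\{r(\beta,\chi)+2\sum_{k\ge1}b_k(\chi_k-c_k)\Big\}.
$$

The sum vanishes on $\mathcal B_P$, which proves the risk bound. Outside $\mathcal B_P$, its infimum over $b$ is $-\infty$. Applying the minimax theorem first in $(\chi,b)$ and then in $(\chi,\beta)$ gives

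$$
R_h^L=\inf_\beta\max_{\chi\in\mathcal B_P}r(\beta,\chi)=\max_{\chi\in\mathcal B_P}\inf_\beta r(\beta,\chi). \tag{C.1}
$$

If $P$ is Gaussian, the Gaussian pair with the maximizing $\chi$ belongs to $\mathcal J(P)$. For this pair, conditional expectations are linear projections, so $E\operatorname{Var}(u_h\mid Z)=R_h^L$. Hence $R_h\ge R_h^L$.

(b) Let $a$ be a trigonometric polynomial with real coefficients. For large $h$, $a=a_\beta$ for some $\beta$ supported on $s\ge1$. For that $\beta$, $U_h(\beta,b)$ equals

$$
U_\infty(a,b)=\gamma_0(0)-2\sum_{k\ge1}b_kc_k+\int\big(|a|^2S_1+2|a-b|\kappa\big).
$$

The integrand is minimized pointwise by $a=b\min\{1,\sqrt{S_0/S_1}/|b|\}$, with value

$$
|b|^2S_1-\big(|b|\sqrt{S_1}-\sqrt{S_0}\big)_+^2 .
$$

The functional $U_\infty$ is $L^2$-continuous in $a$, and polynomials are dense. Hence $\inf_{a,b}U_\infty=R_\infty$ and $\limsup_hR_h^L\le R_\infty$.

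For the reverse inequality, the argument for (C.1) gives

$$
R_\infty=\max_{\chi\in\mathcal B_P}\inf_aE_\chi\Big(u_0-\sum_ka_kv_k\Big)^2.
$$

Take a Gaussian pair with the maximizing $\chi$. Let $e$ be the residual from projecting $u_0$ on the entire process $v$, so that $Ee^2=R_\infty$.

By (C.1) and stationarity, there are finite linear combinations $X_h$ of $u_{\le-h}$ and $X_h^*$ of $v_{>-h}$ such that

$$
E(u_0-X_h-X_h^*)^2\le R_h^L+1/h\le\gamma_0(0)+1.
$$

The correlation bound gives $(1-\varrho)EX_h^2\le E(X_h+X_h^*)^2$, so $EX_h^2$ is bounded. Because $S_0$ is continuous and positive, the coefficients of $X_h$ are bounded in $\ell^2$. Because $S_0$ is bounded, $\sum_s\{E(eu_s)\}^2<\infty$. It follows that $E(eX_h)\to0$, and so

$$
E\{e(u_0-X_h-X_h^*)\}\to R_\infty .
$$

The Cauchy–Schwarz inequality yields $\liminf_hR_h^L\ge R_\infty$. ∎

## Appendix D. Proofs for Sections 5 and 6

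**Proof of Proposition 5.1.** (a) Fix the common components and the law of the control errors. Let $O$ collect the other units' data and any randomization. It is independent of $(u_i,v_i)$ and has the same law under every $Q\in\mathcal J(P)$.

For an estimator $\check\tau(Z_i,O)$ with finite risk, put $\psi(z)=\tau_{it}^*+z_h-E\check\tau(z,O)$. By (2.2) and Jensen's inequality, the estimator's risk is at least $E_Q\{u_h-\psi(Z)\}^2$. Its worst-case risk is thus at least $R_h$.

For a prediction set $\mathcal C(Z_i,O)$, put $\varphi(z,x)=\Pr\{\tau_{it}^*+z_h-x\in\mathcal C(z,O)\}$. This rule has the same expected length as $\mathcal C$, and the same coverage under every $Q\in\mathcal J(P)$. The claim follows from (4.2) and the continuity of $L_h$.

*A common event for (b) and (c).* Let $\Omega$ be the event that $|\widehat EZ_0^2-E_PZ_0^2|\le1$ and, for all $l\le J$,

$$
|\widehat E\psi_l-E_P\psi_l|\le1/J,\qquad|\widehat\ell(\varphi_l)-\ell(\varphi_l)|\le1/J .
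$$

The functions averaged in this display are bounded by $2J$, are $2J^2$-Lipschitz, and involve at most $2J+1$ coordinates. By independence across units and Lemma 1, each discrepancy has mean at most $C(Jn_0^{-1/2}+J^3N^{-1/10})$. The fourth-moment bound and Lemma 1 likewise give

$$
E|\widehat EZ_sZ_{s'}-E_PZ_sZ_{s'}|\le CN^{-1/10} \tag{D.1}
$$

for all dates $s,s'$ in the sample. Markov's inequality and a union bound yield $\Pr(\Omega^c)\le CJ^5N^{-1/10}$.

On $\Omega$, the true law $Q$ satisfies $Q\in\widehat{\mathcal J}\subset\mathcal J_J$. Moreover, $\Omega$, $\widehat\psi$, and $\widehat\varphi$ are independent of $(u_i,v_i)$, because unit $i$ was deleted in computing them.

(b) By (2.2),

$$
\widehat\tau_{it}-\tau_{it}=\{u_{ih}-\widehat\psi(Z_i)\}+\{\widehat\psi(Z_i)-\widehat\psi(\widehat Z_i)\}+\{m_{it}(0)-\widehat m_{it}(0)\}. \tag{D.2}
$$

The last two terms have $L^2$ norm at most $CJ^2N^{-1/10}$.

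Take $\psi_l$ from Lemma 3(a). On $\Omega$, once $J\ge l$, the definition of $\widehat\psi$ bounds the conditional second moment of the first term, given the other units' data, by

$$
E_PZ_0^2+\sup_{Q'\in\mathcal J_J}E_{Q'}\{\psi_l(Z)^2-2u_h\psi_l(Z)\}.
$$

By Lemma 2, this is at most $R_h+2\epsilon$ for large $J$. On $\Omega^c$, the conditional second moment is at most $CJ^2$, and $J^2\Pr(\Omega^c)\to0$. These bounds are uniform on $\mathcal J(P)$. Letting $\epsilon\downarrow0$ and using (a) proves (b).

(c) The coverage probability is

$$
E\,\widehat\varphi\big(\widehat Z_i,\,u_{ih}+m_{it}(0)-\widehat m_{it}(0)\big)\ge E\,\widehat\varphi(Z_i,u_{ih})-CJ^2N^{-1/10}.
$$

On $\Omega$, a selected listed rule has conditional coverage at least $1-\alpha$, because $Q\in\widehat{\mathcal J}$. The default rule has coverage at least $1-C/J^2$. All constants are uniform over the model, which proves the coverage claim.

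By the Lipschitz bounds and Lemma 1, the expected length is $E\ell(\widehat\varphi)+o(1)$. Take $\varphi_l$ from Lemma 3(b). By Lemma 2, its coverage exceeds $1-\alpha$ throughout $\mathcal J_J$ for large $J$. It therefore qualifies in step c) on $\Omega$, and there

$$
\ell(\widehat\varphi)\le\ell(\varphi_l)+2/J\le L_h(\alpha)+\epsilon+2/J.
$$

On $\Omega^c$, the length is at most $2J+2$. The limit superior of the expected length is thus at most $L_h(\alpha)$. Part (a) supplies the matching lower bound. ∎

**Proof of Proposition 5.2.** Let $\Delta$ be the sum of the absolute errors in the $O(J^2)$ estimated moments. By (D.1), $E\Delta\le CJ^2N^{-1/10}$. Assumption A.1 gives

$$
\max_d\|\widehat S_d-S_d\|_\infty\le\delta:=2\Delta+M/J,
$$

and $E\delta\le C/J$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and the $S_d$ are bounded, $\|(\widehat S_0\widehat S_1)^{1/2}-\kappa\|_\infty\le C(\sqrt\delta+\delta)$. Taking the supremum over the constraint set,

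$$
E\sup|\widehat U_h-U_h|\le C\,E\{J^{1/2}\Delta+J^{1/4}(\sqrt\delta+\delta)\}\to0 .
$$

Every finitely supported $(\beta,b)$ is eventually feasible. Hence $\limsup EU_h(\widehat\beta,\widehat b)\le R_h^L$.

Because $\widehat\beta$ is independent of $(u_i,v_i)$, Proposition 4.2(a) gives $E_Q(u_{ih}-\widehat\beta'Z_i)^2\le EU_h(\widehat\beta,\widehat b)$ for all $Q\in\mathcal J(P)$. The first-stage terms vanish in $L^2$, as in (D.2). The Gaussian claim follows from Propositions 4.2(a) and 5.1(a). ∎

**Proof of Proposition 5.3.** Put $e_i=u_{ih}-g(B_{ih})$, and $e_j=u_{j0}-g(B_{j0})$ for $j\ne i$. By Assumption 2.1, these $n_0$ variables are independent and identically distributed. Lemma 1 and the continuity of $g$ give $\widetilde\tau_{it}-\tau_{it}=e_i+o_p(1)$ and $\widehat e_j=e_j+o_p(1)$.

Ties have probability zero. The coverage in (a) therefore converges to the probability that $|e_i|$ has rank at most $k$ among the $n_0$ absolute errors, which is $k/n_0$. In (b), the $e_j$ are centered normal with positive variance, and the continuous mapping theorem gives the result. ∎

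**Proof of Proposition 6.1.** The weights satisfy

$$
q+p\rho^{h+1}=\rho,\qquad p+q\rho^{h+1}=\rho^h. \tag{D.3}
$$

These are the normal equations for regressing $Z_0$ on $(Z_{-h},Z_1)$. Let $e=u_h-pu_0-qv_{h+1}$. Under every $Q\in\mathcal J(P)$, stationarity and the Markov property of $P$ imply that $e$ is independent of $(u_{\le0},v_{>h})$. They also imply that $e$ is centered normal with variance

$$
\nu=\sigma^2(1-p\rho^h-q\rho)=\sigma^2\frac{(1-\rho^2)(1-\rho^{2h})}{1-\rho^{2h+2}}.
$$

Hence $R_h\le\nu$ and $L_h(\alpha)\le2\Phi^{-1}(1-\alpha/2)\sqrt\nu$.

For the lower bounds, note that $p,q\ge0$ and, by (D.3), $p+q=(\rho+\rho^h)/(1+\rho^{h+1})<1$. Let $v$ have law $P$, with spectral density $S$. Let $\eta$ be an independent centered Gaussian process with the nonnegative spectral density

$$
S(\theta)\big(1-|pe^{-\mathrm ih\theta}+qe^{\mathrm i\theta}|^2\big).
$$

Define

$$
u_s=pv_{s-h}+qv_{s+1}+\eta_s .
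$$

Then $u$ has spectral density $S$. For $k\ge1$, (D.3) gives $E(u_0v_k)=\sigma^2(p\rho^{k+h}+q\rho^{k-1})=\sigma^2\rho^k$. This Gaussian pair therefore belongs to $\mathcal J(P)$.

For this pair, $e=p(v_0-u_0)+\eta_h$. It is uncorrelated with every $v_s$, $s\ge1$, because $E(v_0v_s)=E(u_0v_s)$. It is uncorrelated with $u_{\le0}$ by the first paragraph. Hence

$$
u_h\mid Z\sim N(pZ_0+qZ_{h+1},\,\nu).
$$

This gives $R_h\ge\nu$. By the Neyman–Pearson lemma, the rule of smallest expected length with coverage $1-\alpha$ under this law is the central normal interval, which gives the value of $L_h(\alpha)$.

Finally, $\omega^2=R_1=\sigma^2(1-\rho^2)/(1+\rho^2)$. Propositions 3.2 and 4.1(c) give the identified set for $V$. ∎
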